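# A Short Proof of the F-measure Guarantee for Online Learning with Imbalanced Streaming Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers trained on imbalanced streams are commonly judged by the F-measure, which is not an average of losses on single examples. Yan et al. (2017) train several cost-sensitive linear classifiers side by side, and their main theorem asserts that one of them approaches the optimal F-measure at rate $1/\sqrt T$. Their analysis draws on regret bounds, the calibration of surrogate losses, and a perturbation bound for cost vectors. This work gives a short, self-contained proof. We read each cost parameter as a level of the F-measure that its learner has to reach, which removes the perturbation argument, and we replace calibration theory by one reflection. The printed theorem omits a hypothesis, namely that linear predictors have no approximation error for the hinge risk, and we show by example that it is false as printed. Our bound makes this error explicit. When the error vanishes, we obtain the printed inequality with its constants, and with a smaller discretization term.

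## Introduction

In many data streams, such as clicks on advertisements or fraudulent payments, the class of interest is rare. A learner that always predicts the majority class is then accurate but useless, so performance is usually reported through the F-measure. Cost-sensitive learning is a natural way to optimize this measure, but the right costs are not known in advance.

The online multiple cost-sensitive learning (OMCSL) framework of Yan et al. (2017) runs online gradient descent for every cost parameter on a grid of spacing $\epsilon_0/2$. Their Theorem 1 concerns the hinge loss, $T$ i.i.d. examples of norm at most $R$, and iterates of norm at most $D$. It states that, with probability $1-\delta$, one of the averaged classifiers $\hat h_T^j$ satisfies

$$F(\hat h_T^j)\ \ge\ F_*-\frac{2\epsilon_0B+3RD(1+\ln(2/\delta))/\sqrt T}{P_1}.\tag{1}$$

Here $F_*$ is the optimal F-measure, $P_1$ is the probability of the positive class, and $B$ bounds the norm of the vector of error probabilities.

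One qualification is needed. Gradient descent competes with linear predictors, whereas calibration compares a predictor with all measurable functions. Joining the two requires that the two optimal hinge risks agree. This hypothesis does not appear in the printed theorem, and (1) can fail without it (Proposition 3). We therefore prove a bound under the printed hypotheses alone, with an additional term for the gap $A$ between the two risks. For $A=0$ it implies (1) for every $T$, $\delta$ and $\epsilon_0$.

The existing argument selects a grid point close to $F_*$, and then has to control the effect of using slightly wrong costs. We select a grid point $\theta$ safely *below* $F_*$ and show only that its learner reaches F-measure $\theta$. This is a linear inequality in exactly the costs that the learner uses, so no costs are perturbed. To pass from a real-valued predictor to its sign, we reflect the sign through the clipped predictor. This needs no posterior probabilities, conditional risks or Bayes classifier. The only probabilistic step is one exponential moment bound for the decrease of a squared distance.

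After reviewing related work, we describe the learners and bound their hinge risk. We then derive the F-measure guarantee and discuss the approximation error. Appendices A–C contain the whole proof, which relies on no cited result. Appendix D contains the counterexample.

## Related Work

The reduction from the F-measure to a grid of cost-sensitive problems is due to Puthiya Parambath, Usunier, and Grandvalet (2014). It was extended by Kotłowski and Dembczyński (2017) and sharpened by Bascol et al. (2019). Yan et al. (2017) combine it with the regret bound for online gradient descent (Zinkevich 2003) and the calibration theory of Scott (2012). Our comparison is with the argument laid out in their main text, as we have not seen their supplement.

Testing whether a ratio reaches a given level by a linear inequality goes back to Dinkelbach (1967). It underlies the bisection methods of Narasimhan et al. (2015) and Mao, Mohri, and Zhong (2025), and the online method of Kotłowski, Wydmuch, and Dembczyński (2026). Our inequality (8) is a version, for the F-measure, of the bound in Proposition 4.1 of the last paper. We use this known device to choose which learner to analyze.

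The comparison of excess hinge risk with excess classification risk is due to Zhang (2004). See Bartlett, Jordan, and McAuliffe (2006) for general losses and Scott (2012) for unequal costs. The usual proof clips the predictor, uses the linearity of the hinge loss on $[-1,1]$, and computes conditional risks (Steinwart and Christmann 2008). We keep the first two observations and replace the computation by a reflection. It is also known that hinge minimization over linear predictors can miss the best linear classifier (Ben-David et al. 2012). Our counterexample adapts this phenomenon to the setting of (1).

Finally, our treatment of gradient descent is a compact arrangement of standard ideas: the distance potential (Zinkevich 2003; Nemirovski et al. 2009), online-to-batch conversion (Cesa-Bianchi, Conconi, and Gentile 2004), and variance-sensitive exponential moments (Freedman 1975).

## Online Multiple Cost-Sensitive Learning

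We begin with the setting. The examples $(\mathbf x_t,y_t)$ are independent copies of $(\mathbf x,y)\in\mathbb R^d\times\{1,-1\}$, with $\|\mathbf x\|\le R$ and $P_1=\Pr(y=1)>0$. Norms are Euclidean, all functions are measurable, and $\operatorname{sign}(0)=-1$.

The grid is $\theta_j=j/(K+1)$ for $j=1,\dots,K$, so that $\epsilon_0/2=1/(K+1)$. Learner $j$ has costs $c_j(1)=1-\theta_j/2$ and $c_j(-1)=\theta_j/2$. Its hinge risk and the optimal value of that risk are

$$L_j(f)=\mathbb E\big[c_j(y)\max(0,1-yf(\mathbf x))\big],\qquad L_j^*=\inf_{f:\mathbb R^d\to\mathbb R}L_j(f).$$

We write $L_j(\mathbf w)$ when $f(\mathbf x)=\mathbf x^\top\mathbf w$. Starting from $\mathbf w_1^j=0$, the learner sets

$$\mathbf w_{t+1}^j=\Pi\big(\mathbf w_t^j-\eta_t\mathbf g_t^j\big),\qquad \eta_t=\frac{D}{R\sqrt t},\tag{2}$$

where $\mathbf g_t^j$ is a subgradient of $\mathbf w\mapsto c_j(y_t)\max(0,1-y_t\mathbf x_t^\top\mathbf w)$ at $\mathbf w_t^j$, and $\Pi$ is the projection onto the ball $\|\mathbf w\|\le D$. The output is

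$$\widehat{\mathbf w}_T^j=\frac1T\sum_{t=1}^T\mathbf w_t^j,\qquad \hat h_T^j(\mathbf x)=\operatorname{sign}(\mathbf x^\top\widehat{\mathbf w}_T^j).$$

The step size is the one in Proposition 1 of Yan et al. (2017), with gradient bound $R$. They omit $\Pi$ and assume that the iterates stay in the ball. In that case the projection never acts, so (2) includes their setting.

The first proposition bounds the risk of a single learner in terms of the second moment of its cost,

$$v_j=\mathbb E[c_j(y)^2]=(1-\theta_j)P_1+\theta_j\cdot\frac{\theta_j}{4}\ \le\ \max\Big(P_1,\frac{\theta_j}4\Big).\tag{3}$$

**Proposition 1** *Fix $j$, $T\ge1$, $\delta\in(0,1)$ and $\mathbf u$ with $\|\mathbf u\|\le D$. With probability at least $1-\delta$,*

$$L_j(\widehat{\mathbf w}_T^j)-L_j(\mathbf u)\le\frac{RD}{\sqrt T}\Big(2+3v_j+\frac32\ln\frac1\delta\Big).$$

**Remark:** We keep track of $v_j$ only to match the numerical constant in (1). For the rate, $v_j\le1$ is enough. The proof is in Appendix A.

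## OMCSL for F-measure

In this section we turn the risk bound into a bound on the F-measure. For a classifier $h:\mathbb R^d\to\{1,-1\}$, let $e_1=\Pr(y=1,h(\mathbf x)=-1)$ and $e_2=\Pr(y=-1,h(\mathbf x)=1)$. Then

$$F(h)=\frac{2(P_1-e_1)}{N(h)},\qquad N(h)=2P_1-e_1+e_2>0.$$

Let $F_*$ be the supremum of $F$ over all classifiers. A guarantee against this benchmark also holds against any smaller class. The constant $B$ in (1) is the largest value of $\|(e_1,e_2)\|$. The learners' initial classifier $h\equiv-1$ shows that $B\ge P_1$.

### A Theoretical Justification

The next proposition says that a learner reaches its own level $\theta_j$ once its excess risk is small compared with $F_*-\theta_j$.

**Proposition 2** *Suppose that $\theta_j<F_*$ and that $f:\mathbb R^d\to\mathbb R$ satisfies*

$$(2-F_*)\big(L_j(f)-L_j^*\big)\le P_1(F_*-\theta_j).$$

*Then $F(\operatorname{sign}f)\ge\theta_j$.*

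**Remark:** Only one cost vector occurs in the statement and in its proof (Appendix B). In particular, $\theta_j$ need not be close to $F_*$.

It remains to take the highest level that Propositions 1 and 2 certify. Define the approximation error

$$A=\max_{1\le j\le K}\Big(\min_{\|\mathbf u\|\le D}L_j(\mathbf u)-L_j^*\Big).$$

**Theorem 1** *Let the examples be i.i.d. with $\|\mathbf x_t\|\le R$, and let the learners follow (2). For every $T\ge1$ and $\delta\in(0,1)$ there is an index $j$, not depending on the sample, such that with probability at least $1-\delta$,*

$$F(\hat h_T^j)\ \ge\ F_*-\frac{\epsilon_0}{2}-\frac{2A+RD\big(5+3\ln(1/\delta)\big)/\sqrt T}{P_1}.\tag{4}$$

*In particular, (1) holds when $A=0$.*

**Remark:** The discretization term $\epsilon_0/2$ does not grow as the data become more imbalanced, unlike the term $2\epsilon_0B/P_1$ in (1). The proof is in Appendix C.

### The Approximation Error

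We have $A=0$ whenever some $\mathbf u$ in the ball satisfies $y\,\mathbf x^\top\mathbf u\ge1$ almost surely. We also have $A=0$ for one-hot features with $D\ge\sqrt d$ and arbitrary label noise, since the ball then represents every $[-1,1]$-valued predictor. In general, however, the term involving $A$ cannot be deleted.

**Proposition 3** *There is a distribution with $d=1$, $R=1$ and $P_1=1/2$ for which the following hold with $D=5$ and any fixed $K$.*

1. *The unprojected iterates always satisfy $|w_t^j|\le D$.*
2. *Some linear classifier has F-measure $3/4$.*
3. *With probability tending to one as $T\to\infty$, $F(\hat h_T^j)=1/4$ for all $j$.*

**Remark:** Take $K=31$. Since $B\le1$, we have $2\epsilon_0B/P_1\le1/4$, and (1) would give $F(\hat h_T^j)\ge1/2-o(1)$. Thus (1) needs a further hypothesis even if $F_*$ is taken over linear classifiers only. The proof is in Appendix D.

## Conclusion

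This work gives an elementary proof of the F-measure guarantee for OMCSL. One exponential moment controls the hinge risk, one reflection controls the classification cost, and one identity shows that a learner reaches its own level. The proof recovers the stated constants, improves the dependence on the grid, and identifies the approximation hypothesis missing from the printed statement.

## Appendix A: Proof of Proposition 1

We drop the index $j$. Since $L$ is $R$-Lipschitz, the left side is at most $2RD$, which settles $T=1$. Let $T\ge2$, and let $\mathbb E_t$ denote expectation given the first $t-1$ examples. Put

$$r_t=\frac{\|\mathbf w_t-\mathbf u\|^2}{D^2}\in[0,4],\qquad Y_t=\frac{\sqrt t}{2}\,(r_t-r_{t+1}).$$

Summation by parts gives

$$\sum_{t=1}^TY_t\le\frac12\sum_{t=1}^T\big(\sqrt t-\sqrt{t-1}\big)r_t\le2\sqrt T.\tag{5}$$

We have $\|\mathbf g_t\|\le c(y_t)R$, and $\Pi$ does not increase distances to points of the ball. Expanding $\|\mathbf w_t-\eta_t\mathbf g_t-\mathbf u\|^2$ therefore gives $Y_t\ge\mathbf g_t^\top(\mathbf w_t-\mathbf u)/(RD)-c(y_t)^2/(2\sqrt t)$. By the subgradient inequality,

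$$\mathbb E_tY_t\ge\frac{L(\mathbf w_t)-L(\mathbf u)}{RD}-\frac{v}{2\sqrt t}.\tag{6}$$

Also $|r_t-r_{t+1}|\le4\|\mathbf w_{t+1}-\mathbf w_t\|/D\le4c(y_t)/\sqrt t$, so $|Y_t|\le2c(y_t)$. For $\lambda=2/(3\sqrt T)$ we thus have $|\lambda Y_t|\le1$. Since $e^z\le1+z+(e-2)z^2\le 1+z+\frac34z^2$ for $|z|\le1$,

$$\mathbb E_te^{-\lambda Y_t}\le1-\lambda\mathbb E_tY_t+3\lambda^2v\le\exp\big(-\lambda\mathbb E_tY_t+3\lambda^2v\big).$$

Successive conditioning yields $\mathbb E\exp\big(\lambda\sum_t(\mathbb E_tY_t-Y_t)\big)\le\exp(3\lambda^2vT)$. By Markov's inequality and (5), with probability at least $1-\delta$,

$$\sum_{t=1}^T\mathbb E_tY_t\le2\sqrt T+3\lambda vT+\frac{\ln(1/\delta)}{\lambda}=\Big(2+2v+\frac32\ln\frac1\delta\Big)\sqrt T.$$

Now insert (6), use $\sum_{t\le T}1/(2\sqrt t)\le\sqrt T$, and note that $L(\widehat{\mathbf w}_T)\le\frac1T\sum_tL(\mathbf w_t)$ by convexity. ∎

## Appendix B: Proof of Proposition 2

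We again drop $j$. The hinge loss of a classifier $h$ is $2$ on a mistake and $0$ otherwise, so

$$L(h)=(2-\theta)e_1+\theta e_2=2P_1(1-\theta)-N(h)\big(F(h)-\theta\big).\tag{7}$$

Moreover $N(h)(2-F(h))=2P_1+2e_2\ge2P_1$. Letting $F(h)$ tend to $F_*>\theta$ in (7) gives

$$L^*\le2P_1(1-\theta)-\frac{2P_1(F_*-\theta)}{2-F_*}.\tag{8}$$

Now take $h=\operatorname{sign}f$, and let $\bar f$ be $f$ clipped to $[-1,1]$. The reflection $2\bar f-h$ also takes values in $[-1,1]$. The hinge loss is affine on this interval and is not increased by clipping. Hence

$$L(h)+L^*\le L(h)+L(2\bar f-h)=2L(\bar f)\le2L(f).$$

Together with (8) and the hypothesis, this gives $L(h)\le L^*+2(L(f)-L^*)\le2P_1(1-\theta)$. By (7), $F(h)\ge\theta$. ∎

## Appendix C: Proof of Theorem 1

Put $b=RD(5+3\ln(1/\delta))/\sqrt T$ and $\tau=F_*-(2A+b)/P_1$, so that $\tau<F_*\le1$. If $\tau<\theta_1=\epsilon_0/2$, the right side of (4) is negative and there is nothing to prove. Otherwise choose $j$ with $\tau-\epsilon_0/2<\theta_j\le\tau$.

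The constant classifier $h\equiv1$ gives $F_*\ge2P_1/(1+P_1)$, and also $F_*>\theta_j$. In either case of (3) it follows that $F_*\ge2v_j/(1+v_j)$. As $v_j\le1$,

$$(2-F_*)(2+3v_j)\le\frac{2(2+3v_j)}{1+v_j}\le5.$$

Apply Proposition 1 with $\mathbf u$ minimizing $L_j$ over the ball. With probability at least $1-\delta$,

$$(2-F_*)\big(L_j(\widehat{\mathbf w}_T^j)-L_j^*\big)\le2A+b=P_1(F_*-\tau)\le P_1(F_*-\theta_j).$$

Proposition 2 then gives $F(\hat h_T^j)\ge\theta_j>\tau-\epsilon_0/2$, which is (4). For $A=0$ this implies (1), because $B\ge P_1$ and $5<3+3\ln2$. ∎

## Appendix D: Proof of Proposition 3

Let $y$ be uniform on $\{1,-1\}$. Independently of $y$, let $s=1/4$ with probability $3/4$ and $s=-1$ otherwise. Set $x=ys$.

*Claim 1.* An unprojected step has the form $w_{t+1}=w_t+a_ts_t$, where $0\le a_t\le5/\sqrt t$, and $a_t=0$ unless $s_tw_t\le1$. Thus $|w_2|\le5$. For $t\ge2$ we have $a_t<4$. An upward step then starts at some $w_t\le4$ and has length less than $1$. A downward step starts at some $w_t\ge-1$ and has length less than $4$. So all iterates lie in $[-5,5]$.

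*Claim 2.* For $w>0$, the classifier $\operatorname{sign}(wx)$ has $e_1=e_2=1/8$ and F-measure $3/4$. For $w<0$, it has $e_1=e_2=3/8$ and F-measure $1/4$.

*Claim 3.* Since $\mathbb E[c_j(y)]=1/2$, every learner has the same risk,

$$L_j(w)=\frac38\max\Big(0,1-\frac w4\Big)+\frac18\max(0,1+w).$$

Here $L_j(-1)=15/32$, while $L_j(w)\ge1/2+w/32\ge1/2$ for $w\ge0$. Apply Proposition 1 with $u=-1$ and $\delta=1/T$, and take a union bound over $j$. For large $T$, with probability at least $1-K/T$, every learner has $L_j(\widehat w_T^j)<1/2$. On this event $\widehat w_T^j<0$, and so $F(\hat h_T^j)=1/4$, for all $j$. ∎
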